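# How many unlabeled points does the kernel projection machine need?

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel projection machine of Zwald and Blanchard minimizes the hinge loss over a constant and the leading kernel principal components. Assume a noise margin condition, a bounded kernel with eigenvalues of order $j^{-2\gamma}$, and a Bayes classifier with coefficients $O(j^{-\alpha})$, where $\frac12<\alpha<\gamma+\frac12$. If the eigenfunctions are known, the method has the rate $n^{-(2\alpha-1)/(2\alpha+1)}$, up to a logarithm.

We determine how many independent unlabeled points are needed to keep this rate when the eigenfunctions are estimated. In probability, and in the worst case under these assumptions, the answer is $n^{\nu+o(1)}$, where
$$\nu=\min\Big\{\frac{8\gamma^2}{(2\alpha+1)(4\gamma-1)},\ \ 1+\frac{2}{2\alpha+1}-\frac1{2\gamma}\Big\}.$$
This exponent is always below 2 and can be arbitrarily close to 2. The lower bound concerns the classification error and holds for every choice of the dimension. We also show that a randomized version of the machine, computed on the training sample alone, satisfies an oracle inequality and attains the rate without unlabeled data.

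## 1 Introduction.

### 1.1 The setting.

We observe $n\ge3$ independent pairs $(X_i,Y_i)$ with law $P$ on $\mathcal X\times\{-1,1\}$. Write $Q$ for the law of the input, $\eta(x)=\mathbb P[Y=1\mid X=x]$, and $f^*=\operatorname{sign}(2\eta-1)$ for the Bayes classifier. We always assume the noise margin condition
$$|\eta(x)-\tfrac12|\ge h_0>0\qquad\text{for all }x.\tag{1}$$

For a real function $f$, let $\mathcal E(f)$ be the excess classification error of $\operatorname{sign}(f)$, and let
$$L_h(f)=\mathbb E(1-Yf(X))_+-\mathbb E(1-Yf^*(X))_+$$
be its excess hinge loss. If clip denotes truncation to $[-1,1]$, then
$$\mathcal E(f)\le L_h(\operatorname{clip}f)=\int|2\eta-1|\,|\operatorname{clip}f-f^*|\,dQ,\qquad |L_h(f)-L_h(g)|\le\int|f-g|\,dQ.\tag{2}$$

The space $\mathcal X$ is compact metric, and $k$ is a continuous positive semidefinite kernel with reproducing kernel Hilbert space $\mathcal H$. We put $k_x=k(x,\cdot)$. The integral operator of $k$ on $L_2(Q)$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$.

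Fix $\gamma>\frac12$, $\frac12<\alpha<\gamma+\frac12$ and $M\ge1$. A problem $(\mathcal X,k,P)$ belongs to the class $\mathcal P(M,h_0)$ if (1) holds, $k(x,x)\le M$ for all $x$, and $L_2(Q)$ has an orthonormal basis of eigenfunctions $(\Psi_j)$ such that

(a) $M^{-1}j^{-2\gamma}\le\lambda_j\le Mj^{-2\gamma}$;

(b) $|\langle f^*,\Psi_j\rangle|\le Mj^{-\alpha}$.

This is the setting of [1, Section 3.2], with the eigenvalue decay read as two-sided. We abbreviate
$$p=\frac1{2\gamma}\in(0,1),\qquad s=\alpha-\frac12\in(0,\gamma),\qquad r_n=\Big(\frac{\log n}{n}\Big)^{s/(s+1)}.$$

### 1.2 Known and estimated eigenfunctions.

Zwald and Blanchard [1] minimize the empirical hinge loss over $\operatorname{span}\{\Psi_1,\dots,\Psi_D\}$ and select $D$ with a linear penalty. They obtain the rate $r_n$. Unlike the bound they derive for the support vector machine (SVM), this rate does not deteriorate as the kernel becomes smoother.

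The $\Psi_j$ depend on $Q$, so in practice they are estimated by kernel principal component analysis (KPCA). Corollary 1 of [1] shows that the oracle inequality survives if KPCA is run on an independent unlabeled sample of size $m$. The approximation error of the resulting random spaces is left for future work [1, Section 5.4].

We show that estimating the eigenfunctions in this way has a polynomial cost, and we compute it. The relevant quantity is
$$\Delta(m,n)=\max\big\{m^{p(2-p)},\ m\,n^{p-1}\big\}.\tag{3}$$
It can be read as the number of eigenfunctions that remain usable for the hinge loss.

Section 2 states the lower and upper bounds. Section 3 compares them with the usual $L_2$ analysis. Section 4 describes a variant that needs no unlabeled sample, and Section 5 discusses earlier work. The proofs are in the appendix.

## 2 Projection on estimated eigenfunctions.

### 2.1 The estimator.

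Let $(S_D)_{D\ge1}$ be linear spaces of square integrable functions, with $\dim S_D\le D$. Let $\widehat f_D$ be a measurably chosen minimizer of the empirical hinge loss over $S_D$. The estimator of [1] is $\widetilde f=\operatorname{clip}(\widehat f_{\widehat D})$, where
$$\widehat D\in\arg\min_{D\ge1}\Big(\frac1n\sum_{i=1}^n\big(1-Y_i\operatorname{clip}\widehat f_D(X_i)\big)_++\frac{C_1D\log n}{h_0n}\Big).\tag{4}$$
Theorem 1 of [1], taken with $K=2$, provides universal constants $C_1,C_2$ with the following property. If (1) holds and the spaces do not depend on the labeled sample, then
$$\mathbb E L_h(\widetilde f)\le C_2\inf_{D\ge1}\Big(\inf_{f\in S_D}L_h(f)+\frac{D\log n}{h_0n}\Big).\tag{5}$$

Now let $X'_1,\dots,X'_m$ be an independent sample from $Q$. Let $\widehat\Psi_1,\widehat\Psi_2,\dots$ be $\mathcal H$-orthonormal eigenfunctions of
$$\widehat\Sigma=\frac1m\sum_{i=1}^m k_{X'_i}\otimes k_{X'_i},$$
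listed by decreasing eigenvalue and restricted to positive eigenvalues. The models are
$$\widehat S_D=\operatorname{span}\{\mathbf 1,\widehat\Psi_1,\dots,\widehat\Psi_{D-1}\}.\tag{6}$$
The constant function is included, as in the algorithm of [1, Section 4.1]. All these models lie in the Nyström space
$$\mathcal N=\operatorname{span}\{\mathbf 1,k_{X'_1},\dots,k_{X'_m}\}.$$

### 2.2 Main results.

We begin with the lower bound.

**Theorem 1.** *There are positive constants $M_0,n_0,c$, depending only on $\alpha$ and $\gamma$, such that the following hold.*

*(i) For all $n\ge n_0$ and $m\ge1$, there is a problem in $\mathcal P(M_0,\frac14)$ for which, with probability at least $\frac12$, every $f\in\mathcal N$ whose empirical hinge loss is at most that of $\mathbf 1$ satisfies*
$$\mathcal E(f)\ge c\,\Delta(m,n)^{-s}.$$
*The same is true if $m\le n/2$ and the $X'_i$ are the first $m$ training inputs.*

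*(ii) For every sequence $m_n\to\infty$, there is a single problem in $\mathcal P(M_0,\frac14)$ such that, for infinitely many $n$, with probability at least $\frac12$, all empirical minimizers over the models (6) with $m=m_n$ satisfy*
$$\inf_{D\ge1}\mathcal E(\widehat f_D)\ge\frac{\Delta(m_n,n)^{-s}}{\log n}.$$

Up to a logarithm, nothing more is lost.

**Theorem 2.** *Let $\delta\in(0,1)$ and $m,n\ge3$. For every problem in $\mathcal P(M,h_0)$, the estimator (4) over the models (6) satisfies, with probability at least $1-\delta$,*
$$L_h(\widetilde f)\le C\Big(r_n+\Delta\Big(\frac m{\log m},\,n\Big)^{-s}\Big),\tag{7}$$
*where $C$ depends only on $\alpha,\gamma,M,h_0,\delta$.*

The exponent in the abstract is
$$\nu=\min\Big\{\frac1{(s+1)p(2-p)},\ \frac1{s+1}+1-p\Big\}.$$
It solves $\Delta(n^\nu,n)=n^{1/(s+1)}$, so the two theorems give the following threshold.

**Corollary 3.** *If $m\ge n^\nu\log n$, the right-hand side of (7) is $O(r_n)$. If instead $m_n\to\infty$ and $m_n\le n^{\nu'}$ for some $\nu'<\nu$, there are $\kappa>0$ and a problem in $\mathcal P(M_0,\frac14)$ such that, for infinitely many $n$, with probability at least $\frac12$,*
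$$\inf_{D\ge1}\mathcal E(\widehat f_D)\ge n^\kappa r_n .$$

Theorems 1 and 2 are proved in Appendices A and B. We add three comments.

- Theorem 1 bounds the error actually committed, for all dimensions simultaneously. Changing the penalty or using cross-validation cannot help.

- Part (i) is not specific to KPCA. It applies to hinge loss minimization over any subspace of $\mathcal N$ containing the constants, even one chosen using the labels. It also applies to the Nyström SVM with an unpenalized offset, for every regularization parameter.

- For $m\le n^\nu$, the worst-case rate in probability is $\Delta(m,n)^{-s}$, up to logarithms. In particular, when $\nu>1$, splitting the data into two equal parts gives $n^{-sp(2-p)}$. This exponent tends to zero as the kernel becomes smoother.

## 3 Comparison with the $L_2$ analysis.

In [1], the approximation error is bounded through the $L_2(Q)$ distance. For a bounded kernel, the first $D$ empirical eigenfunctions approximate the unit ball of $\mathcal H$ with squared $L_2$ error at most of order $\lambda_D+(\log m)/m$; see [3]. This analysis therefore certifies about $m^p$ eigenfunctions. The rate $r_n$ uses about $n^{1/(s+1)}$ of them, which leads to $m\approx n^{4\gamma/(2\alpha+1)}$.

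That exponent is unbounded in $\gamma$ and is always strictly larger than $\nu$. The table gives the values for $\alpha=1$, where $r_n$ has exponent $1/3$.

| $\gamma$ | Exponent of $m$ from the $L_2$ analysis | Exact exponent $\nu$ | Rate exponent in (7) for $m=n$ |
|---|---|---|---|
| 1 | 4/3 | 8/9 | 1/3 |
| 2 | 8/3 | 17/12 | 7/32 |
| 4 | 16/3 | 37/24 | 15/128 |

The proofs explain the two terms of (3). Beyond index $m^p$, estimated eigenfunctions may extrapolate badly, but only on a small set that the unlabeled sample covers poorly. The hinge loss grows linearly, so it charges less for this set than the $L_2$ norm does. This raises $m^p$ to $m^{p(2-p)}$. Moreover, a set of mass much smaller than $1/n$ is usually missed by the labeled sample, and clipping limits its effect on the risk. This yields the term $mn^{p-1}$.

## 4 A projection machine without unlabeled data.

The example behind Theorem 1 relies on labeled points that are absent from the KPCA sample. Running KPCA on all the training inputs removes this difficulty, but then (5) no longer applies. Randomization restores an oracle inequality.

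### 4.1 The algorithm.

1. Run KPCA on $X_1,\dots,X_n$. Let $\widehat\Psi_1,\dots,\widehat\Psi_N$ be all the eigenfunctions with positive eigenvalue, normalized in $\mathcal H$.
2. Draw independent standard normal variables $\xi_{jl}$ and put $\Phi_j=\sum_{l\le N}\xi_{jl}\widehat\Psi_l$.
3. Apply (4) to the models $\operatorname{span}\{\mathbf 1,\Phi_1,\dots,\Phi_{D-1}\}$.

Ties between coefficient vectors or dimensions are broken by a measurable rule that sees only the labels and the numbers $\Phi_j(X_i)$. Call the output $\widetilde f^{\,\Phi}$.

### 4.2 An oracle inequality.

Define the mean reconstruction error
$$\rho_d=\inf_{E\subset\mathcal H,\ \dim E\le d}\mathbb E\operatorname{dist}_{\mathcal H}(k_X,E)\ \le\ \Big(\sum_{j>d}\lambda_j\Big)^{1/2}.$$

**Theorem 4.** *There is a universal constant $C$ such that, for every continuous kernel and every distribution satisfying (1),*
$$\mathbb E L_h(\widetilde f^{\,\Phi})\le C\inf_{d\ge1,\ g\in\mathcal H}\Big(L_h(g)+\frac{\rho_d}{\sqrt d}\|g\|_{\mathcal H}+\frac{d\log n}{h_0n}\Big).$$
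*The expectation includes the randomization. In particular, $\mathbb E L_h(\widetilde f^{\,\Phi})=O(r_n)$ uniformly over $\mathcal P(M,h_0)$.*

The proof is in Appendix C. The algorithm does not use $\alpha$, $\gamma$ or $Q$. By Corollary 3, for suitable $\alpha$ and $\gamma$, it can be polynomially better than the machine (6) supplied with nearly $n^2$ unlabeled points.

## 5 Conclusion and discussion.

### 5.1 Summary.

An independent KPCA sample preserves the oracle inequality of [1]. It preserves the rate only if it has about $n^\nu$ points. Gaussian mixtures of the principal components of the training sample preserve both.

### 5.2 Relation to earlier work.

Reconstruction errors of KPCA are studied in [2, 3]. Semi-supervised least squares regression on estimated eigenfunctions is analyzed in [4, 5]. For the hinge loss, the closest work is that of Della Vecchia, De Vito and Rosasco [6], who prove upper bounds for regularized minimization on Nyström spaces, using leverage score sampling and sub-Gaussian features. Here the points are drawn from $Q$, and boundedness of the kernel is the only restriction on the size of the eigenfunctions. We know of no earlier matching bounds in this setting.

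Several ingredients are borrowed.

- The exchangeability bound for leverage scores in Lemma 7 is that of Cohen et al. [7]. They also show that a uniform sample approximates a matrix outside a small set of rows.
- The order $m^{-1+p/2}$, which underlies the first term of (3), appears as an upper bound for kernel quadrature in [8].
- Constant solutions of the SVM, which our example exploits, are discussed in [9].
- The features of Section 4 are those of Balcan, Blum and Vempala [10], computed here on the whole training set. Gaussian process features are used for regression in [11].
- The approximation step in Appendix C is the randomized range finder argument of [12]. The factor two lost in replacing a Gaussian predictor by its mean is familiar from [13].

The contribution of Theorem 4 is the coupling that makes (5) available for these data-dependent models.

### 5.3 Limitations and open questions.

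The kernels in Theorem 1 are built for the purpose and have repeated eigenvalues. Particular problems, such as the Sobolev example of [1], may need far fewer points.

Theorem 2 holds in probability. Its proof also gives a bound in expectation if the term $mn^{p-1}$ is dropped from (3), but we have not determined the threshold for the expected risk in all cases. We make no claim that $r_n$ itself is optimal, nor about the nonrandomized machine run on a single sample.

# Appendix

## A Proof of Theorem 1.

In this appendix, $c$ and $C$ depend only on $\alpha$ and $\gamma$. We write $\Pi_\theta$ for the $L_2$ projection on the eigenspace with eigenvalue $\theta$.

### A.1 A finite block.

Fix $m,n$ and $w\in(0,\frac12]$ with $wn\ge n_1$, where $n_1\ge2^{11}$ is a sufficiently large absolute constant. Put
$$J=\Big\lceil\max\Big\{m^p,\frac{2^{11}m}{wn}\Big\}\Big\rceil,\qquad \mu=\frac J{16m},\qquad R=J\mu^{-p},\qquad\varepsilon=R^{-s}.$$
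Then
$$\mu\le\tfrac3{16},\qquad wn\mu\ge128,\qquad 1\le R\le C\Delta(m,n)/w.\tag{8}$$

The block is $\mathcal X_0=\{u_+,u_-,z\}\cup U$, where $U=\{c_1,\dots,c_J\}$. Its probability measure $Q_0$ gives mass $1/(16m)$ to each $c_j$ and mass $\varepsilon/200$ to $z$. The points $u_\pm$ share the rest equally, so each has mass at least $3/8$. Set
$$\eta(u_\pm)=\tfrac34,\qquad\eta(z)=0,\qquad\eta=1\ \text{ on }U.$$
Thus $f^*=\mathbf 1-2\cdot\mathbf 1_z$. Define
$$r=\mathbf 1_{u_+}-\mathbf 1_{u_-},\qquad\varphi=\mathbf 1_z+\varepsilon r,\qquad\psi=\mathbf 1_U-\mu r,\qquad\sigma^2=16mJ^{-2\gamma}\le16,$$
and
$$k_0=\mathbf 1\otimes\mathbf 1+\varphi\otimes\varphi+\frac{\sigma^2}J\,\psi\otimes\psi+\sigma^2\sum_{j=1}^J\mathbf 1_{c_j}\otimes\mathbf 1_{c_j}.$$
We have $k_0(x,x)\le34$. The $J+3$ functions in this expansion are linearly independent, so the integral operator on $L_2(Q_0)$ is invertible. We claim that it has three properties.

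**(P1)** For every $t>0$, at most $Ct^{-p}$ eigenvalues are at least $t$.

**(P2)** For every eigenvalue $\theta$, $\|\Pi_\theta f^*\|_2\le C\theta^{ps}$.

**(P3)** The set $\Theta=\{\theta:\Pi_\theta f^*\ne0\}$ has at most four elements in any interval $[t,2t]$.

The functions supported on $U$ with zero sum form a space of dimension $J-1$, on which the operator is multiplication by $J^{-2\gamma}$. Its orthogonal complement is invariant, has dimension four, and contains $f^*$. All eigenvalues are at most 34. This proves (P1) and (P3).

For (P2), write $f^*=(\mathbf 1-2\varphi)+2\varepsilon r$. The first term has squared RKHS norm 5. Since $\mu r=\sum_j\mathbf 1_{c_j}-\psi$,
$$\|r\|_{\mathcal H}^2=\frac{2J}{\sigma^2\mu^2}=\frac{2J^{2\gamma}}\mu=2R^{2\gamma}.$$
For every $g$ we have $\|\Pi_\theta g\|_2\le\min\{\|g\|_2,\sqrt\theta\,\|g\|_{\mathcal H}\}$. Hence
$$\|\Pi_\theta f^*\|_2\le C\sqrt\theta+CR^{-s}\min\{1,\sqrt\theta R^\gamma\}\le C\theta^{ps}.$$
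The last step uses $\min\{1,v\}\le v^{s/\gamma}$, $ps<\frac12$ and $\theta\le34$.

We say that the block is *inserted with mass $w$* in a larger problem if $Q=wQ_0$ and $k=w^{\gamma/s-1}k_0$ on $\mathcal X_0$, and $k$ vanishes between $\mathcal X_0$ and its complement. Insertion multiplies eigenvalues by $w^{\gamma/s}$ and $L_2$ norms by $w^{1/2}=(w^{\gamma/s})^{ps}$. It therefore preserves (P2) and (P3), and multiplies the constant in (P1) by $w^{1/(2s)}$. By (8),
$$Q(\{z\})=\frac{w\varepsilon}{200}\ge c\,w^{1+s}\Delta(m,n)^{-s}.\tag{9}$$
Since $\eta(z)=0$, a function that is positive at $z$ has excess classification error at least $Q(\{z\})$.

**Lemma 5.** *Suppose the block is inserted with mass $w$, and that the $X'_i$ follow either sampling scheme of Theorem 1(i). With probability at least $9/16$, the following holds. If $f\in\mathcal N$ has total hinge loss at most that of $\mathbf 1$ on the labeled points in $\mathcal X_0$, then $f(z)\ge1$.*

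*Proof.* Let $U_0$ be the set of points of $U$ that do not occur among the $X'_i$. Frequencies below are counts in the labeled sample divided by $n$. Consider four conditions.

1. At each of $u_\pm$, the label $-1$ has frequency at least $w/20$, and the frequency of the label $+1$ exceeds it by at least $w/20$.
2. The point $z$ has frequency at most $w\varepsilon/25$.
3. $|U_0|\ge J/2$.
4. The set $U_0$ has frequency at least $w\mu/8$.

The quantities in condition 1 have expectations at least $3w/32$ and $3w/16$, and variances at most $w/n$. So condition 1 fails with probability at most $1/16$ if $n_1$ is large enough.

By Markov's inequality, condition 2 fails with probability at most $1/8$. The same holds for condition 3, because each $c_j$ occurs among the $X'_i$ with probability at most $1/16$.

At least $n/2$ labeled inputs are independent of the $X'_i$. Given a sample $(X'_i)$ satisfying condition 3, the number of these inputs in $U_0$ is binomial with mean at least $wn\mu/4\ge32$. By Chebyshev's inequality, condition 4 then fails with probability at most $1/8$. Thus all four conditions hold with probability at least $9/16$. Assume that they do.

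On $\mathcal X_0$, every $f\in\mathcal N$ has the form
$$f=(1+b_0)\mathbf 1+b_1\varphi+b_2\psi+\sum_{j:\ c_j\notin U_0}a_j\mathbf 1_{c_j}.$$
With $t=\varepsilon b_1-\mu b_2$, this gives
$$f(u_\pm)=1+b_0\pm t,\qquad f(z)=1+b_0+b_1,\qquad f=1+b_0+b_2\ \text{ on }U_0.$$

Write $v_-=\max\{-v,0\}$. We compare the empirical loss of $f$ with that of $\mathbf 1$ on each part of the block.

- The loss at $u_\pm$ is a convex function of $f(u_\pm)$. At the value 1, its right slope is at least $w/20$ and its left slope is at most $-w/20$. These two points therefore add at least $\frac w{20}(|b_0+t|+|b_0-t|)\ge\frac w{20}(|b_0|+|t|)$.
- The function $\mathbf 1$ has zero loss on $U$. So $U$ adds at least $\frac{w\mu}8(b_0+b_2)_-$.
- The point $z$ saves at most $\frac{w\varepsilon}{25}(b_0+b_1)_-$.

Now
$$\varepsilon(b_0+b_1)=t+(\varepsilon-\mu)b_0+\mu(b_0+b_2),$$
and $|\varepsilon-\mu|\le1$. Hence
$$\varepsilon(b_0+b_1)_-\le|t|+|b_0|+\mu(b_0+b_2)_-.$$
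The net increase in loss is therefore at least $w\varepsilon(\frac1{20}-\frac1{25})(b_0+b_1)_-$. It can be nonpositive only if $b_0+b_1\ge0$. □

### A.2 Completing the spectrum.

**Lemma 6.** *Let $\mathcal X$ be the disjoint union of a compact metric space $\mathcal X'$ and a circle. Suppose the circle has mass at least $\frac12$, that $Q$ is uniform on it, and that $\eta=1$ on it. Let $k'$ be a continuous kernel on $\mathcal X'$, bounded by 34, whose operator on $L_2(\mathcal X',Q)$ is injective and satisfies (P1)–(P3).*

*Then $k'$ extends to a continuous kernel $k$ on $\mathcal X$, vanishing between the two parts, such that $k(x,x)\le M_0$ and (a), (b) hold with $M=M_0$. Here $M_0$ depends only on $\alpha,\gamma$ and the constants in (P1), (P2).*

*Proof.* On the circle, take the real trigonometric basis, normalized in $L_2(Q)$. Its elements are bounded by 2. Give the constant element the eigenvalue 1. To the other elements assign the numbers $i^{-2\gamma}$, $i\ge2$, together with $\lceil\theta^{-p}\rceil$ copies of every $\theta\in\Theta$.

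By (P3), the inclusion $\Theta\subset(0,34]$, and $0<p<1$,
$$\sum_{\theta\in\Theta}\theta\lceil\theta^{-p}\rceil\le C,\qquad\sum_{\theta\in\Theta,\ \theta\ge t}\lceil\theta^{-p}\rceil\le Ct^{-p}.$$
The first bound makes the kernel continuous and bounded by $C$. The second, together with (P1), gives $\lambda_j\le Cj^{-2\gamma}$. By construction, $\lambda_j\ge j^{-2\gamma}$.

Only eigenvalues $\theta\in\Theta\cup\{1\}$ carry a component of $f^*$. Each such component has norm at most $C\theta^{ps}$ and lies in an eigenspace of dimension at least $\theta^{-p}$. Choose an orthonormal basis of that eigenspace in which all coefficients of $f^*$ are equal. If $\lambda_j=\theta$, then
$$|\langle f^*,\Psi_j\rangle|\le C\theta^{ps+p/2}=C\lambda_j^{p\alpha}\le Cj^{-\alpha}.\qquad\square$$

### A.3 End of the proof.

*Part (i).* Take $n_0=2n_1$, insert one block with $w=\frac12$, and apply Lemma 6. The function $\mathbf 1$ has zero loss on the circle. So any $f$ with empirical loss at most that of $\mathbf 1$ also has loss at most that of $\mathbf 1$ on the block. Lemma 5 and (9) give the claim.

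*Part (ii).* We insert blocks $\mathcal X_1,\mathcal X_2,\dots$. Block $l$ is built for a labeled sample size $N_l$, the unlabeled sample size $m_{N_l}$, and a mass $w_l$. Start with $w_1=\frac14$.

Given the earlier blocks, let $\theta_{\min}>0$ be their smallest eigenvalue. Choose $w_l>0$ such that
$$w_l\le\frac{w_{l-1}}2,\qquad w_l\le\frac1{64N_{l-1}},\qquad 34\,w_l^{\gamma/s-1}<\frac{\theta_{\min}}4.\tag{10}$$
This is possible because $s<\gamma$. Then choose $N_l$ larger than the previous sample sizes, and so large that:

- $w_lN_l\ge n_1$;
- $c\,w_l^{1+s}\ge1/\log N_l$, with $c$ from (9);
- with probability at least $31/32$, every point of the earlier blocks has frequency at least half its mass in an unlabeled sample of size $m_{N_l}$.

The last requirement can be met because $m_n\to\infty$ and the earlier blocks are finite.

Let $\mathcal X'$ be the one-point compactification of the union of the blocks. The added point has mass zero, the kernel vanishes there, and $\eta=1$ there. The kernel is continuous because $w_l^{\gamma/s-1}\to0$.

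Property (P1) holds on $\mathcal X'$ because $\sum_lw_l^{1/(2s)}\le C$. By (10), an interval $[t,2t]$ meets the spectrum of at most one block, so (P2) and (P3) hold too. The total mass of the blocks is at most $\frac12$. Give the remaining mass to a circle and apply Lemma 6.

Now take $n=N_l$. The later blocks have total mass at most $1/(32n)$. Hence, with probability at least $\frac9{16}-\frac1{32}-\frac1{32}=\frac12$, three things happen: the conclusion of Lemma 5 holds for block $l$, the frequency condition above holds, and no labeled point falls in a later block.

The operator $\widehat\Sigma$ is block diagonal. On the space of functions supported on the earlier blocks, its eigenvalues are at least $\theta_{\min}/2$. On block $l$, they are less than $\theta_{\min}/4$. For each $D$ there are therefore two cases.

*All eigenfunctions in $\widehat S_D$ vanish on block $l$.* Then $\widehat f_D$ is constant on that block. It misclassifies either $z$ or both points $u_\pm$, so $\mathcal E(\widehat f_D)\ge Q(\{z\})$.

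*Some eigenfunction in $\widehat S_D$ does not vanish on block $l$.* Its eigenvalue is less than $\theta_{\min}/4$, so $\widehat S_D$ contains every function supported on the earlier blocks. It therefore contains the function equal to $\widehat f_D$ on those blocks and to 1 elsewhere. Comparing $\widehat f_D$ with this function shows that its loss on block $l$ is at most that of $\mathbf 1$. Lemma 5 gives $\widehat f_D(z)\ge1$.

In both cases, (9) and the choice of $N_l$ give the stated bound. □

## B Proof of Theorem 2.

In this appendix, constants may depend on $\alpha,\gamma,M,h_0$. In Section B.3 they may also depend on $\delta$.

We use the following concentration inequality; see [14], and [15, Theorem 1.1] for the Hilbert space form. There is an absolute constant $c_0\in(0,1]$ with this property. If $Z_1,\dots,Z_N$, $N\ge3$, are i.i.d. in a separable Hilbert space, with $\|Z_1\|^2\le\tau$ and $\|\mathbb E Z_1\otimes Z_1\|\le1$, then
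$$\mathbb P\Big[\Big\|\frac1N\sum_{i=1}^N Z_i\otimes Z_i-\mathbb E Z_1\otimes Z_1\Big\|>\frac12\Big]\le2Ne^{-c_0N/\tau}.\tag{11}$$

We also use a standard bound for the eigenvalues $\widehat\lambda_j$ of an empirical covariance operator, valid for any sample size:
$$\mathbb E\sum_{j>J}\widehat\lambda_j\le\sum_{j>J}\lambda_j\le CJ^{1-2\gamma}.\tag{12}$$
Indeed, the empirical tail sum is at most the empirical trace on the orthogonal complement of the first $J$ population eigenvectors.

Put
$$m_0=\lfloor m/2\rfloor,\qquad\tau=\frac{c_0m_0}{(2\gamma+1)\log m}\le m_0.$$
We may assume $m_0\ge3$ and $\tau\ge M$. Otherwise $m$ is bounded, and (7) follows from $L_h(\widetilde f)\le2$.

### B.1 Poorly covered points.

Let $\Sigma_1$ and $\Sigma_2$ be the empirical covariance operators of the first $m_0$ and the next $m_0$ unlabeled points. Then $\Sigma_1+\Sigma_2\preceq3\widehat\Sigma$. For an integer $J\ge1$, define
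$$B_J=\big\{x:\ \langle k_x,(\Sigma_1+J^{-2\gamma}I)^{-1}k_x\rangle_{\mathcal H}>\tau\big\}.$$
These sets increase with $J$, and $B_J$ is empty if $J\le(\tau/M)^p$. They are used only in the analysis.

**Lemma 7.** *There is a constant $C_*\ge1$ such that, for every $J\ge1$:*

*(i) $\mathbb E\,Q(B_J)\le C_*J/\tau$;*

*(ii) with probability at least $1-m^{-2\gamma}$, all $u\in\mathcal H$ satisfy*
$$\int_{B_J^c}u^2\,dQ\le6\langle u,\widehat\Sigma u\rangle_{\mathcal H}+J^{-2\gamma}\|u\|_{\mathcal H}^2.$$

*Proof.* Write $\lambda=J^{-2\gamma}$.

(i) Add an independent point $X'_0$ with law $Q$, and put
$$A=\sum_{i=0}^{m_0}k_{X'_i}\otimes k_{X'_i},\qquad q=\langle k_{X'_0},(\Sigma_1+\lambda I)^{-1}k_{X'_0}\rangle .$$
The Sherman–Morrison formula gives
$$\ell:=\langle k_{X'_0},(A+m_0\lambda I)^{-1}k_{X'_0}\rangle=\frac q{m_0+q}.$$
So $X'_0\in B_J$ implies $\ell\ge\tau/(2m_0)$. By exchangeability and (12),
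$$(m_0+1)\,\mathbb E\ell=\mathbb E\operatorname{tr}\big[A(A+m_0\lambda I)^{-1}\big]\le J+\frac{m_0+1}{m_0\lambda}\sum_{j>J}\lambda_j\le CJ.$$
Markov's inequality proves (i).

(ii) Condition on the first $m_0$ points. Put
$$\Sigma'=\int_{B_J^c}k_x\otimes k_x\,dQ(x),\qquad H=\Sigma'+\Sigma_1+\lambda I.$$
For the next $m_0$ points, the vectors $Z_i=H^{-1/2}k_{X'_i}\mathbf 1\{X'_i\notin B_J\}$ satisfy the hypotheses of (11). Outside an event of probability at most $2m_0m^{-2\gamma-1}\le m^{-2\gamma}$, we obtain $\Sigma'\preceq\Sigma_2+H/2$. Rearranging gives
$$\Sigma'\preceq2\Sigma_2+\Sigma_1+\lambda I\preceq6\widehat\Sigma+\lambda I.\qquad\square$$

### B.2 Approximation in $L_1$.

Let $\widehat\Pi_{2D}$ be the $\mathcal H$-orthogonal projection on the first $2D$ empirical eigenfunctions, or on all of them if there are fewer.

**Lemma 8.** *For a fixed $g\in\mathcal H$ and integers $J\ge1$ and $1\le D\le m$,*
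$$\mathbb E\int_{B_J^c}|g-\widehat\Pi_{2D}g|\,dQ\le C\|g\|_{\mathcal H}\big(D^{-\gamma}+J^{1/2-\gamma}\tau^{-1/2}\big).$$

*Proof.* Assume $\|g\|_{\mathcal H}=1$ and put $u=g-\widehat\Pi_{2D}g$. Then $\|u\|_{\mathcal H}\le1$ and $u^2\le M$. By (12),
$$\mathbb E\langle u,\widehat\Sigma u\rangle\le\mathbb E\widehat\lambda_{2D+1}\le\frac1D\,\mathbb E\sum_{j>D}\widehat\lambda_j\le CD^{-2\gamma}.$$
Apply Lemma 7(ii), and use $u^2\le M$ on its exceptional event. This gives
$$\mathbb E\int_{B_K^c}u^2\,dQ\le CK^{-2\gamma}\qquad\text{for }1\le K\le D.\tag{13}$$

If $J>D$, then $B_J^c\subset B_D^c$, and (13) with $K=D$ proves the lemma.

Otherwise put $J_l=2^lJ$, and let $L$ satisfy $J_L\le D<2J_L$. By (13), the set $B_{J_L}^c$ contributes at most $CD^{-\gamma}$. For $l<L$, the Cauchy–Schwarz inequality, Lemma 7(i) and (13) give
$$\mathbb E\int_{B_{J_{l+1}}\setminus B_{J_l}}|u|\,dQ\le\big(\mathbb E\,Q(B_{J_{l+1}})\big)^{1/2}\Big(\mathbb E\int_{B_{J_l}^c}u^2\,dQ\Big)^{1/2}\le CJ_l^{1/2-\gamma}\tau^{-1/2}.$$
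These terms form a convergent geometric series because $\gamma>\frac12$. □

### B.3 End of the proof.

Choose
$$J=\Big\lfloor\max\Big\{\Big(\frac\tau M\Big)^p,\frac{\delta\tau}{2C_*n}\Big\}\Big\rfloor,\qquad\overline D=J^{1-p}\tau^p,\qquad D=\Big\lfloor\min\Big\{\overline D,\Big(\frac n{\log n}\Big)^{1/(s+1)}\Big\}\Big\rfloor.$$
Then $1\le J\le\tau$ and $1\le D\le m$. Moreover,
$$\overline D\ge c\,\Delta(m/\log m,n),\qquad J^{1/2-\gamma}\tau^{-1/2}=\overline D^{\,-\gamma}\le D^{-\gamma}.$$
Put $B=B_J$. If the first entry attains the maximum defining $J$, then $B$ is empty. Otherwise Lemma 7(i) applies. In both cases,
$$\mathbb E\,Q(B)\le\frac\delta{2n}.\tag{14}$$

Let $g_D=\sum_{j\le D}\langle f^*,\Psi_j\rangle\Psi_j$. Conditions (a), (b) and $s<\gamma$ give
$$\|g_D-f^*\|_2\le CD^{-s},\qquad\|g_D\|_{\mathcal H}\le CD^{\gamma-s}.\tag{15}$$
The function $f=\widehat\Pi_{2D}g_D$ belongs to $\widehat S_{2D+1}$. By Lemma 8,
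$$\mathbb E\int_{B^c}|f-f^*|\,dQ\le CD^{-s}.\tag{16}$$

Let $\Omega$ be the event that no labeled input falls in $B$. By (14), $\mathbb P[\Omega^c]\le\delta/2$.

Condition on the unlabeled sample. If $Q(B)=1$, then $\Omega$ has conditional probability zero. Otherwise, given $\Omega$, the labeled sample is i.i.d. with law $P_0=P(\cdot\mid X\notin B)$, which satisfies (1). Let $L_h^0$ denote the excess hinge loss under $P_0$. By (2),
$$L_h(\widetilde f)\le Q(B^c)L_h^0(\widetilde f)+2Q(B),\qquad Q(B^c)L_h^0(f)\le\int_{B^c}|f-f^*|\,dQ.$$
Apply (5) under $P_0$, and then integrate over the unlabeled sample. With (14) and (16), we obtain
$$\mathbb E\big[L_h(\widetilde f)\mathbf 1_\Omega\big]\le C\Big(D^{-s}+\frac{D\log n}n\Big)\le C\big(r_n+\overline D^{\,-s}\big).$$
Markov's inequality at level $\delta/2$ proves (7). □

Taking instead $J=\lfloor(\tau/M)^p\rfloor$ makes $B$ empty. This gives the bound in expectation mentioned in Section 5.3.

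## C Proof of Theorem 4.

### C.1 Coupling with data-independent models.

Let $W_1,W_2,\dots$ be independent isonormal Gaussian processes on $\mathcal H$, independent of the sample. Write $W_j(x)=W_j(k_x)$. Expansion in an orthonormal basis of the separable space $\mathcal H$ provides jointly measurable versions, and these belong almost surely to $L_2(Q)$. Put
$$S_D^W=\operatorname{span}\{\mathbf 1,W_1,\dots,W_{D-1}\}.$$
Conditionally on the processes, (5) applies to these models.

Given the sample, the variables $\xi_{jl}=W_j(\widehat\Psi_l)$ are independent standard normals. We may therefore use them in the algorithm. Let $\Pi$ be the orthogonal projection on $\operatorname{span}\{k_{X_1},\dots,k_{X_n}\}$. Then
$$\Phi_j(x)=W_j(\Pi k_x),\qquad W_j(x)-\Phi_j(x)=W_j\big((I-\Pi)k_x\big).$$
In particular, $\Phi_j(X_i)=W_j(X_i)$ almost surely. With the same tie-breaking rule, the two procedures select the same dimension and the same coefficients. Before clipping, their outputs are
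$$f^\Phi=b+\sum_ja_j\Phi_j,\qquad f^W=b+\sum_ja_jW_j,$$
where $b$ and the $a_j$ depend only on the sample and on $(\xi_{jl})$.

Fix $x$ and condition on the sample and on $(\xi_{jl})$. By orthogonality, $f^W(x)-f^\Phi(x)$ is a centered Gaussian variable. The map $v\mapsto|\operatorname{clip}(v)-f^*(x)|$ is nonnegative and monotone. So, with conditional probability at least $\frac12$, its value at $f^W(x)$ is at least its value at $f^\Phi(x)$. Integrating in (2) gives
$$\mathbb E L_h(\operatorname{clip}f^\Phi)\le2\,\mathbb E L_h(\operatorname{clip}f^W).\tag{17}$$

### C.2 Approximation by Gaussian features.

Fix $d\ge1$, a nonzero $g\in\mathcal H$, and a subspace $E$ of dimension at most $d$. (The case $g=0$ needs no approximation.) Let $F=E+\mathbb Rg$, with orthonormal basis $h_1,\dots,h_q$, where $q\le d+1$. Let $v\in\mathbb R^q$ be the coordinate vector of $g$.

Put $T=2d+3$, and let $G$ be the $q\times T$ standard Gaussian matrix with entries $G_{lj}=W_j(h_l)$. Define $a=G^\top(GG^\top)^{-1}v$, so that $Ga=v$. The formula for the mean of an inverse Wishart matrix gives
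$$\mathbb E|a|^2=\frac{|v|^2}{T-q-1}\le\frac{\|g\|_{\mathcal H}^2}{d}.$$

The function $f=\sum_{j\le T}a_jW_j$ belongs to $S^W_{2d+4}$. Since $Ga=v$,
$$f(x)-g(x)=\sum_{j\le T}a_jW_j(\Pi_{F^\perp}k_x),$$
where $\Pi_{F^\perp}$ is the orthogonal projection on $F^\perp$. The Gaussian variables on the right are independent of one another and of $a$. Therefore
$$\mathbb E|f(x)-g(x)|\le\frac{\|g\|_{\mathcal H}}{\sqrt d}\operatorname{dist}_{\mathcal H}(k_x,E).$$
Integrate in $x$, use (2), and take the infimum over $E$. We obtain
$$\mathbb E\inf_{f\in S^W_{2d+4}}L_h(f)\le L_h(g)+\frac{\rho_d}{\sqrt d}\|g\|_{\mathcal H}.$$
Together with (5) and (17), this proves the oracle inequality.

On $\mathcal P(M,h_0)$ we have $\rho_d/\sqrt d\le Cd^{-\gamma}$. Take $g=g_d$ as in (15), with $d=\lceil(n/\log n)^{1/(s+1)}\rceil$. All three terms in the oracle inequality are then $O(r_n)$. □
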